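# ON MINIMIZING SEQUENCES FOR UNIFORMLY QUASI-CONVEX FUNCTIONS AND THEIR EXCEPTIONAL LEVELS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

In this paper we study functions on a Banach space which are uniformly quasi-convex in the sense of Tagawa [13], so that the modulus may depend on the level in an arbitrary way. Theorem 4.1 of [13] gives such a function a unique minimal point on each non-empty closed convex set, to which all minimizing sequences converge. It requires the function to be real-valued and convex and to satisfy two further conditions, recalled below as (T3) and (T4). We shall replace all these requirements by lower semicontinuity. The conclusion then holds whenever the infimum over the set is finite and avoids *one countable set of levels, which depends only on the function*.

We define these exceptional levels in Section 2 and study them in Section 3. Section 4 contains the convergence theorems. For a convex function only the global infimum can be exceptional. Tagawa's theorem follows, with lower semicontinuity in place of (T4) and with (T3) needed only at that level. In Section 5 we show that countability is the best possible conclusion, even in a Hilbert space: every countable set of positive numbers is the exact set of levels at which convergence can fail for some function.

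Sections 6 and 7 determine the separable spaces to which the theorem applies. Tagawa's hypotheses can hold only in a superreflexive space. In contrast, a separable Banach space carries a real-valued continuous uniformly quasi-convex function if and only if it has the Radon–Nikodým property. It carries one for which Tagawa's conclusion holds on every non-empty closed convex set if and only if it is reflexive.

## § 2. Uniform quasi-convexity and exceptional levels.

In this section we give the definitions and compare them with earlier ones. Throughout, $X\ne\{0\}$ is a real Banach space, and "countable" includes finite and empty. For $f:X\to(-\infty,+\infty]$ we put

$$F_d=\{x\in X\mid f(x)\le d\},\qquad d_0=\inf_X f .$$

DEFINITION 2.1 ([13]). The function $f$ is *uniformly quasi-convex* if to each real $d$ and each $\varepsilon>0$ there corresponds $\delta=\delta(d,\varepsilon)>0$ such that

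$$x,y\in F_d,\quad \|x-y\|\ge\varepsilon\quad\text{imply}\quad f\Big(\frac{x+y}2\Big)\le d-\delta .$$

Such a function attains a finite minimum over a convex set at one point at most. If it is lower semicontinuous, the sets $F_d$ are closed and midpoint convex, hence convex, and $f$ is weakly lower semicontinuous.

DEFINITION 2.2. A real number $d$ is an *$\varepsilon$-regular level* of $f$ if there is $t>0$ such that

$$x,y\in F_{d+t},\quad \|x-y\|\ge\varepsilon\quad\text{imply}\quad f\Big(\frac{x+y}2\Big)\le d-t. \tag{2.1}$$

It is *exceptional* if it fails to be $\varepsilon$-regular for some $\varepsilon>0$. The set of exceptional levels is denoted by $E(f)$.

We say that $f$ is *well posed* on a set $H$ if it has a unique minimal point on $H$ and every minimizing sequence in $H$ converges to that point in norm. Assumptions 3 and 4 of [13] are the following.

(T3) For each $\varepsilon>0$, some $x_\varepsilon$ satisfies $f(x_\varepsilon)<\inf\{f(x)\mid \|x-x_\varepsilon\|=\varepsilon\}$.

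(T4) $f$ is bounded above on each sphere centred at the origin.

The older notion of Poljak [11] has a modulus independent of $d$. In that case (2.1) holds with $t=\delta/2$, and $E(f)$ is empty. This covers the uniformly quasi-convex functions of Grelier and Raja [6]. It also covers the strongly quasi-convex functions, for which existence theorems were recently proved by Nam and Sharkansky [9] in reflexive spaces and by Després and Pischke [2] in Hadamard spaces. A connection between minimizing sequences and dentability appears in Looney [8].

Under Definition 2.1 the usual midpoint argument breaks down, because $\delta(d,\varepsilon)$ may tend to $0$ as $d$ decreases to the infimum. For instance, $f(x)=e^x$ on the real line has $E(f)=\{0\}$.

## § 3. The set of exceptional levels.

In this section $f$ is uniformly quasi-convex. We first bound the size of $E(f)$ with no other hypothesis.

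PROPOSITION 3.1. *The set $E(f)$ is countable.*

PROOF. Let $E_\varepsilon$ be the set of levels which are not $\varepsilon$-regular. Let $d$ be real, $\delta=\delta(d,\varepsilon)$ and $d-\delta<c<d$. Put $t=\min\{d-c,\ c-d+\delta\}$. Then $F_{c+t}\subset F_d$ and $d-\delta\le c-t$, so $c$ is $\varepsilon$-regular.

Thus the interval $(d-\delta(d,\varepsilon),d)$ never meets $E_\varepsilon$. The intervals belonging to distinct points $d\in E_\varepsilon$ are therefore disjoint, and $E_\varepsilon$ is countable. Finally, $E(f)=\bigcup_{k\ge1}E_{1/k}$. Q. E. D.

The next assumption is a weak substitute for convexity.

ASSUMPTION A. For each real $m>d_0$ and each $\delta>0$ there is $t>0$ such that $x\in F_{m+t}$ and $z\in F_{m-\delta}$ imply $(x+z)/2\in F_m$.

Convex functions satisfy it with $t=\delta$. It also holds for a ratio $a/b$ on a convex set, extended by $+\infty$, where $a\ge0$ is convex and $b$ is concave with $0<\beta_1\le b\le\beta_2$. Indeed, $a-mb$ is convex, and we may take $t=\delta\beta_1/\beta_2$.

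PROPOSITION 3.2. *If $f$ is lower semicontinuous and satisfies Assumption A, then $E(f)\subset\{d_0\}$.*

PROOF. For a level below $d_0$, (2.1) holds vacuously when $t$ is small. Let $m>d_0$ and $\varepsilon>0$. Choose $0<\delta\le\delta(m,\varepsilon/2)$ so small that $F_{m-\delta}\neq\emptyset$, and take $t\le\delta$ as in Assumption A.

Let $x,y\in F_{m+t}$, $\|x-y\|\ge\varepsilon$ and $w=(x+y)/2$. If $z\in F_{m-\delta}$, the points $(x+z)/2$ and $(y+z)/2$ lie in $F_m$ at distance at least $\varepsilon/2$. Their midpoint $(w+z)/2$ therefore lies in $F_{m-\delta}$.

Hence the map $z\mapsto(w+z)/2$ sends the non-empty closed set $F_{m-\delta}$ into itself. Its iterates converge to $w$, so $f(w)\le m-\delta\le m-t$. Q. E. D.

## § 4. Convergence of minimizing sequences.

We now prove the main theorem and derive its form under Assumption A.

THEOREM 4.1. *Let $X$ be a real Banach space, and let $f:X\to(-\infty,+\infty]$ be lower semicontinuous and uniformly quasi-convex. Let $m$ be a real number outside the countable set $E(f)$. Then $f$ is well posed on every closed convex set $H$ with $\inf_Hf=m$.*

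*Moreover, for each $\varepsilon>0$ there is $t>0$, depending only on $f$, $m$ and $\varepsilon$, such that every $x\in H$ with $f(x)\le m+t$ lies within $\varepsilon$ of the minimal point.*

PROOF. Countability is Proposition 3.1. Take $t$ as in (2.1) for $d=m$. If $x,y\in H\cap F_{m+t}$, their midpoint lies in $H$ and has value at least $m$. Hence $\|x-y\|<\varepsilon$.

Every minimizing sequence is thus a Cauchy sequence. Its limit lies in $H$ and, by lower semicontinuity, is a minimal point. This point is unique, and taking it as $y$ gives the last assertion. Q. E. D.

The infimum has to be finite, as $f(x)=x$ on the real line shows.

We shall use Šmulian's theorem [5; V.6.2]: a bounded closed convex set is weakly compact if and only if every decreasing sequence of its non-empty closed convex subsets has a common point.

LEMMA 4.1. *Let $f$ be uniformly quasi-convex and bounded above on a bounded closed convex set $K$. If $f$ attains its infimum on every non-empty closed convex subset of $K$, then $K$ is weakly compact.*

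PROOF. Let $K_1\supset K_2\supset\cdots$ be such subsets, with minimal points $x_n$. The values $f(x_n)$ increase to a real number $m$. Given $\varepsilon>0$, take $n$ with $f(x_n)>m-\delta(m,\varepsilon)$. For $j,k\ge n$, the points $x_j,x_k$ lie in $F_m$, and their midpoint lies in $K_n$, where $f\ge f(x_n)$. Hence $\|x_j-x_k\|<\varepsilon$. So $\{x_n\}$ converges, and its limit belongs to every $K_n$. Q. E. D.

THEOREM 4.2. *Let $f$ be as in Theorem 4.1 and satisfy Assumption A; for example, let $f$ be convex. Let $H$ be a closed convex set containing a point where $f$ is finite.*

i) *If $\inf_Hf>d_0$, then $f$ is well posed on $H$.*

ii) *If* (T3) *holds, then $f$ is well posed on $H$.*

iii) *If $F_d$ is bounded for some $d>d_0$, then $f$ has a unique minimal point on $H$, and every minimizing sequence converges weakly to it.*

PROOF. Assertion i) follows from Proposition 3.2 and Theorem 4.1. For the others we may therefore suppose that $\inf_Hf=d_0$.

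ii) Take $d$ strictly between the two sides of the inequality in (T3). The convex set $F_d$ contains $x_\varepsilon$ and misses the sphere of radius $\varepsilon$ about it, so its diameter is at most $2\varepsilon$. Since $d>d_0$, every minimizing sequence eventually lies in $F_d$. It is thus a Cauchy sequence, and we conclude as in Theorem 4.1.

iii) We show that $F_d$ is weakly compact. If $F_d$ is not a single point, it contains a point $z$ with $f(z)>d_0$. Take $c$ with $d_0<c<f(z)$. By lower semicontinuity and the boundedness of $F_d$, for small $s\in(0,1)$ we have $f>c$ on the set $K=z+s(F_d-z)\subset F_d$. By i) and Lemma 4.1, $K$ is weakly compact, and hence so is $F_d$.

A minimizing sequence eventually lies in $F_d$, and each of its weak cluster points minimizes $f$ on $H$. Uniqueness of the minimal point gives weak convergence. Q. E. D.

REMARK. A real-valued convex function satisfying (T4) is bounded above on balls, hence continuous. Thus ii) contains Theorem 4.1 of [13]. For convex $f$ and $m>d_0$, the proof of Proposition 3.2 also gives an explicit estimate: in our Theorem 4.1 one may take any positive $t<\min\{\delta(m,\varepsilon/2),\ m-d_0\}$.

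## § 5. Prescribed exceptional levels in a Hilbert space.

In this section we show that the restrictions in Section 4 are needed. Split an orthonormal basis of $\ell_2$ into two sequences $\{p_j\}_{j\ge1}$ and $\{q_i\}_{i\ge1}$. Let $Q_n$ be the orthogonal projection onto the closed span of $\{q_i\mid i>n\}$, and put

$$A_n(x)=\|x\|^2-\Big(1-\frac1n\Big)\|Q_nx\|^2\qquad(n\ge1).$$

These quadratic forms satisfy $\|x\|^2/n\le A_n(x)\le\|x\|^2$ and $A_n(x)\to\|x\|^2$. In particular,

$$A_n\Big(\frac{x+y}2\Big)\le\frac{A_n(x)+A_n(y)}2-\frac{\|x-y\|^2}{4n}. \tag{5.1}$$

THEOREM 5.1. *Let $E\subset(0,\infty)$ be countable. There is a uniformly quasi-convex function $f$ on $\ell_2$, Lipschitz on bounded sets and satisfying* (T3) *and* (T4)*, such that $E(f)=E$. Each $e\in E$ is the infimum of $f$ on a closed hyperplane which contains a divergent minimizing sequence.*

PROOF. Enumerate $E$ as $\{e_j\}$. Define $c_j,r_j>0$ by $c_j^2+2^{-j}c_j=e_j$ and $r_j^2=2^{-j}c_j$. Put

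$$G_j(x)=\|x\|^2+2^{-j}(x|p_j),\qquad \varphi_{jn}(s)=\min\Big\{s,\ e_j+\frac{s-e_j}n\Big\},$$

$$f_{jn}(x)=\varphi_{jn}\Big(A_n(x)+2^{-j}(x|p_j)-\frac{r_j^2}n\Big),\qquad f_j=\sup_nf_{jn},$$

and let $f(x)$ be the supremum of $\|x\|^2$ and all the $f_j(x)$.

The argument of $\varphi_{jn}$ is at most $G_j(x)$ and tends to $G_j(x)$ as $n\to\infty$. Also, $\varphi_{jn}$ has slope $1$ below $e_j$ and slope $1/n$ above it. Hence

$$\min\{G_j,e_j\}\le f_j\le G_j,\qquad\text{and}\qquad f_j(x)\le D\le e_j\ \text{ implies }\ G_j(x)\le D. \tag{5.2}$$

It follows that $\|x\|^2\le f(x)\le\|x\|^2+\|x\|$. This gives (T4), and (T3) with $x_\varepsilon=0$. On each bounded set the $f_{jn}$ have a common Lipschitz constant, so $f$ is Lipschitz there.

Negative levels have empty sublevel sets, so fix $d\ge0$ and $\varepsilon>0$, and put $R=\sqrt{d+1}$. Let $0\le t\le1$, $x,y\in F_{d+t}$, $\|x-y\|\ge\varepsilon$ and $z=(x+y)/2$. Then $\|z\|\le R$ and $\|z\|^2\le d+t-\varepsilon^2/4$. Consequently $f_j(z)\le d+t-\varepsilon^2/8$ whenever $2^{-j}R\le\varepsilon^2/8$. Let $J$ be the finite set of the remaining indices, and let $j\in J$.

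Case 1. Suppose that $e_j\ge d$. If $t\le e_j-d$, then (5.2) gives $G_j(x),G_j(y)\le d+t$. Hence $f_j(z)\le G_j(z)\le d+t-\varepsilon^2/4$.

Case 2. Suppose that $e_j<d$. Choose $N$ with $(R^2+R)/N\le(d-e_j)/2$. For $n>N$ we have $f_{jn}(z)\le(d+e_j)/2$. For $n\le N$, (5.1) and the slopes of $\varphi_{jn}$ give $f_{jn}(z)\le d+t-\varepsilon^2/(4N^2)$.

Thus there is $\delta>0$, independent of $t,x,y$, such that $f(z)\le d+t-\delta$, provided that $t\le e_j-d$ for all $j\in J$ with $e_j\ge d$. The choice $t=0$ is always allowed and shows that $f$ is uniformly quasi-convex. If $d\notin E$, some $t\in(0,\delta/2]$ is allowed, and (2.1) follows. Hence $E(f)\subset E$.

Now let $H_j=\{x\mid(x|p_j)=c_j\}$. On $H_j$ we have $G_j\ge e_j$, and so $f\ge e_j$. The points $x_i=c_jp_j+r_jq_i\in H_j$ satisfy $\|x_i\|^2=e_j$, and $f_k(x_i)\le G_k(x_i)=e_j$ for $k\ne j$. At $x_i$, the argument of $\varphi_{jn}$ equals $e_j$ if $n<i$, and is at most $e_j+r_j^2$ if $n\ge i$. Therefore

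$$e_j\le f(x_i)\le e_j+r_j^2/i .$$

So $\{x_i\}$ is a minimizing sequence, while $\|x_i-x_k\|=\sqrt2\,r_j$ for $i\neq k$. By Theorem 4.1, $e_j\in E(f)$. Q. E. D.

REMARK. Weak convergence in Theorem 4.2 iii) cannot be improved, even for convex functions. Consider $f(x)=\sup_n\frac1n\big(A_n(x)-\frac1n\big)$. This function is convex and non-negative, vanishes only at $0$, and satisfies $\|x\|^2-1\le f(x)\le\|x\|^2$. For $d>0$, all but finitely many terms of the supremum are at most $d/2$ throughout $F_d$. Applying (5.1) to the other terms shows that $f$ is uniformly quasi-convex. But $f(q_i)\le1/i$.

## § 6. Chains of convex functions.

In this section we prepare the construction of uniformly quasi-convex functions in spaces which need not have an equivalent uniformly convex norm.

The space $X$ has the *Radon–Nikodým property* if each non-empty bounded closed convex set has non-empty intersections of arbitrarily small diameter with open half-spaces. Reflexive spaces and separable dual spaces have this property [10; Ch. 5]. We use two known theorems.

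*Stegall's principle* ([12], [10; Ch. 5]). Let $X$ have the Radon–Nikodým property, and let $u$ be real-valued, lower semicontinuous and bounded below on a non-empty bounded closed convex set $C$. Then $u-x^*$ is well posed on $C$ for some $x^*\in X^*$ of arbitrarily small norm.

*Kadec's theorem* ([3; Ch. II]). A separable Banach space has an equivalent norm whose square $g$ satisfies

$$g(x_n)+g(x)-2g\Big(\frac{x_n+x}2\Big)\to0\quad\text{implies}\quad x_n\to x. \tag{6.1}$$

Transfinite removal of small slices is a standard tool; see Lancien [7]. Its repeated refinement, with diameters tending to zero, is used by Deville and Madiedo [4]. We apply these ideas to convex functions, arranging that the resulting family is strictly increasing and is indexed by the real line.

Throughout this section $X$ is separable and has the Radon–Nikodým property, and its norm is chosen so that $g=\|\cdot\|^2$ satisfies (6.1). Let $\mathcal C$ be the set of convex functions $u:X\to\mathbb R$ such that $u-g$ is bounded. These functions are continuous. Let $\mathcal C_0$ consist of those $u\in\mathcal C$ for which $u-\kappa g$ is convex for some $\kappa>0$.

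For $u\in\mathcal C$ put $\mu(u,x^*)=\inf_X(u-x^*)$. This is concave in $x^*$ and differs from $-\|x^*\|^2/4$ by a bounded amount, so it is continuous in $x^*$. The functionals $x^*$ for which $u-x^*$ is well posed on $X$ are dense in $X^*$. To see this near a given $x^*$, apply Stegall's principle on a ball about $0$ outside which $u-x^*-y^*>u(0)+1$ for all $\|y^*\|\le1$.

We write $u<v$ if $u(x)<v(x)$ for every $x$. We write $u\prec_\varepsilon v$ if

$$v\Big(\frac{x+y}2\Big)\le\frac{u(x)+u(y)}2\qquad\text{whenever}\quad\|x-y\|\ge\varepsilon .$$

Every convex $u$ satisfies $u\prec_\varepsilon u$, and such relations may be added with non-negative coefficients.

LEMMA 6.1. *Fix $\varepsilon>0$ and $v\in\mathcal C$. For $u\in\mathcal C$ with $u\le v$, let $Tu$ be the supremum of the continuous affine functions $\ell$ such that $\ell\le v$ and $u\prec_\varepsilon\ell$. Then $Tu\in\mathcal C$, $u\le Tu\le v$ and $u\prec_\varepsilon Tu$. Moreover,*

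i) *$u\ne v$ implies $Tu\ne u$;*

ii) *$u\in\mathcal C_0$ and $u<v$ imply $u<Tu$.*

PROOF. Every continuous affine minorant of $u$ is admissible, which gives the first assertions. We claim that

$$u-x^*\text{ well posed on }X,\quad \mu(u,x^*)<\mu(v,x^*)\quad\text{imply}\quad\mu(u,x^*)<\mu(Tu,x^*). \tag{6.2}$$

Let $c=\mu(u,x^*)$ be attained at $p$. There is $\eta>0$ such that $c+\eta\le\mu(v,x^*)$ and $u-x^*\ge c+2\eta$ outside the open ball of radius $\varepsilon/2$ about $p$. Of two points at distance at least $\varepsilon$, one lies outside that ball. Hence $\ell=x^*+c+\eta$ is admissible, and (6.2) follows.

i) Some continuous affine minorant of $v$ is not a minorant of $u$. So the open set $\{x^*\mid\mu(u,x^*)<\mu(v,x^*)\}$ is non-empty. It contains an $x^*$ for which $u-x^*$ is well posed, and (6.2) applies.

ii) Let $p\in X$, let $x^*$ be a subgradient of $u$ at $p$, and put $\psi=u-x^*$. Since $p$ minimizes $\psi$,

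$$\psi(x)-\psi(p)\ge\psi(x)+\psi(p)-2\psi\Big(\frac{x+p}2\Big)\ge\kappa\Big[g(x)+g(p)-2g\Big(\frac{x+p}2\Big)\Big].$$

By (6.1), $\psi$ is well posed on $X$. If $\mu(v,x^*)=\psi(p)$, a minimizing sequence for $v-x^*$ would also be one for $\psi$. It would converge to $p$, giving $v(p)=u(p)$, which is false. Hence (6.2) applies and yields $Tu(p)>u(p)$. Q. E. D.

DEFINITION 6.1. Let $I$ be a compact interval or $\mathbb R$, and let $S\subset I$ be a closed set containing the end points of $I$, if any. A *gap* of $S$ is a pair $s<s'$ of consecutive points of $S$. A family $\{w_s\}_{s\in S}$ in $\mathcal C_0$ is a *chain on $I$* if

a) each $t\in I$, except a right end point, lies in $[s,s')$ for some gap $s<s'$;

b) $w_r<w_s$ whenever $r<s$;

c) $w_s=\sup\{w_r\mid r\in S,\ r<s\}$ whenever $s$ is a limit of smaller points of $S$.

It is an *$\varepsilon$-chain* if, in addition, $w_s\prec_\varepsilon w_{s'}$ for every gap $s<s'$.

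LEMMA 6.2. *Let $u,v\in\mathcal C_0$, $u<v$, $a<b$ and $\varepsilon>0$. There is an $\varepsilon$-chain on $[a,b]$ with $w_a=u$ and $w_b=v$, whose gaps have length at most $(b-a)/2$, and in which $b$ is a limit of smaller indices.*

PROOF. Put $u_0=u$, $u_{\alpha+1}=Tu_\alpha$, and $u_\lambda=\sup_{\alpha<\lambda}u_\alpha$ at countable limit ordinals. All these functions belong to $\mathcal C$ and lie between $u$ and $v$.

A non-decreasing real family indexed by the countable ordinals is eventually constant. Apply this at each point of a countable dense subset of $X$. By continuity we obtain a countable $\gamma$ with $u_{\gamma+1}=u_\gamma$. Lemma 6.1 gives $u_\gamma=v$ and $u<u_1$.

Choose positive numbers $c_\beta$ $(\beta<\gamma)$ with sum $1$. For $\alpha\le\gamma$ put $\sigma_\alpha=\sum_{\beta<\alpha}c_\beta$ and

$$h_\alpha=\Big(\frac12-\frac{\sigma_\alpha}4\Big)u+\frac{\sigma_\alpha}4u_1+\frac12u_\alpha .$$

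The coefficient of $u$ is at least $1/4$, so $h_\alpha\in\mathcal C_0$. Since $u<u_1$, the family increases strictly at every point. At limit ordinals it equals the supremum of its predecessors. In passing from $h_\alpha$ to $h_{\alpha+1}$, we replace $\frac{c_\alpha}4u$ by $\frac{c_\alpha}4u_1$ and $\frac12u_\alpha$ by $\frac12u_{\alpha+1}$, and leave a convex remainder unchanged. Hence $h_\alpha\prec_\varepsilon h_{\alpha+1}$.

Assign to $h_\alpha$ the index $a+\sigma_\alpha(b-a)/2$. The map $\alpha\mapsto\sigma_\alpha$ is strictly increasing and continuous, so we obtain an $\varepsilon$-chain on the left half of $[a,b]$. It starts at $u$ and ends at $u'=\frac14u+\frac14u_1+\frac12v$, and

$$0<\tfrac14(v-u)\le v-u'\le\tfrac12(v-u).$$

Repeat the construction with $u'$ and $v$ on the left half of the remaining interval, and so on. The end functions increase to $v$. Joining these chains and putting $w_b=v$ completes the proof. Q. E. D.

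PROPOSITION 6.1. *There is a family $\{w_t\}_{t\in\mathbb R}$ in $\mathcal C$ such that*

i) *$|w_t-g-t|\le1$ for every $t$;*

ii) *for every $x$, the function $t\mapsto w_t(x)$ is strictly increasing and continuous from the left;*

iii) *for every $t$ and $\varepsilon>0$ there is $\delta>0$ with $w_t\prec_\varepsilon w_{t+\delta}$.*

PROOF. Start with the chain $w_n=g+n$ on $\mathbb R$, indexed by $S_0=\mathbb Z$. Given the chain indexed by $S_{k-1}$, fill each of its gaps with a $(1/k)$-chain from Lemma 6.2, and let $S_k$ be the enlarged index set.

The complement of $S_k$ is the union of the open gaps of the inserted chains, so $S_k$ is closed. Properties a) and b) are inherited. If a gap $a<b$ was filled, c) holds at the indices in $(a,b]$ by Lemma 6.2. Any other point of $S_k$ is a point of $S_{k-1}$ and a limit of smaller points of $S_{k-1}$, so c) holds there by induction. We thus obtain a $(1/k)$-chain whose gaps have length at most $2^{-k}$.

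The set $S=\bigcup_kS_k$ is dense in $\mathbb R$. Every point of $S_{k-1}$ is a limit of smaller points of $S_k$. Therefore the formula

$$w_t=\sup\{w_s\mid s\in S,\ s<t\}$$

is valid for $t\in S$, and we take it as the definition for all other $t$. Assertion ii) follows from this formula, b) and the density of $S$. Comparison with the neighbouring integers gives i), and so $w_t\in\mathcal C$.

For iii), take $k\ge1/\varepsilon$ and a gap $s<s'$ of $S_k$ with $s\le t<s'$. Since $w_s\le w_t$ and $w_s\prec_\varepsilon w_{s'}$, we have $w_t\prec_\varepsilon w_{s'}$. Q. E. D.

## § 7. An application to the geometry of Banach spaces.

In this section we identify the separable spaces which carry real-valued continuous functions of the kinds considered in Section 4.

An $\varepsilon$-tree is a finite complete dyadic tree of points in which each non-terminal point is the midpoint of its two successors, these being at distance at least $\varepsilon$. By the theorems of James and Enflo ([3; Ch. IV], [6]), the following are equivalent: $X$ is superreflexive; $X$ has an equivalent uniformly convex norm; for each $\varepsilon>0$, the $\varepsilon$-trees in the unit ball have bounded height.

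We begin with necessary conditions, which do not require separability. For moduli independent of the level, the link with superreflexivity is known from [1] and [6], and iii) below uses the usual tree argument.

PROPOSITION 7.1. *Let $f:X\to\mathbb R$ be lower semicontinuous and uniformly quasi-convex, and let $I_f$ be the non-empty open interval $(\inf f,\sup f)$.*

i) *$X$ has the Radon–Nikodým property.*

ii) *If $f$ is continuous and $X$ is not reflexive, every open subinterval of $I_f$ contains an unattained infimum of $f$ over a bounded closed convex set.*

iii) *If $f$ is continuous and $X$ is not superreflexive, every open subinterval of $I_f$ meets $E(f)$.*

PROOF. i) By Baire's theorem, $f$ is bounded above on a ball. After a translation and a dilation, it suffices to consider a non-empty closed convex set $K$ in that ball. Put $d=\sup_Kf$ and $\delta=\delta(d,\varepsilon)$. Some point of $K$ lies outside the closed convex set $F_{d-\delta}$, so some open half-space $V$ meets $K$ and misses $F_{d-\delta}$. The midpoint of two points of $K\cap V$ lies in $V$. Hence their distance is less than $\varepsilon$.

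For the remaining assertions, let $a<b$ belong to $I_f$. By continuity, the set $\{x\mid a<f(x)<b\}$ is non-empty and open, so it contains a closed ball $B$.

ii) The ball $B$ is not weakly compact. By Lemma 4.1, $f$ fails to attain its infimum on some non-empty closed convex subset of $B$. This infimum lies in $[a,b]$.

iii) Suppose that $[a,b]$ misses $E(f)$, and fix $\varepsilon>0$. For each $d\in[a,b]$ take $t_d$ as in (2.1). Cover $[a,b]$ by finitely many intervals $(d-t_d/2,\ d+t_d/2)$, and let $\tau$ be the least of their radii. Then

$$f\Big(\frac{x+y}2\Big)\le\max\{f(x),f(y)\}-\tau\qquad\text{for}\quad x,y\in B,\ \|x-y\|\ge\varepsilon .$$

So each non-terminal point of an $\varepsilon$-tree in $B$ has a successor at which $f$ is larger by at least $\tau$. The height of the tree is therefore at most $(b-a)/\tau$. Thus $X$ is superreflexive, contrary to the hypothesis. Q. E. D.

THEOREM 7.1. *Let $X$ be a separable Banach space, and let $U(X)$ be the set of real-valued continuous uniformly quasi-convex functions on $X$.*

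i) *$U(X)$ is non-empty if and only if $X$ has the Radon–Nikodým property.*

ii) *$U(X)$ contains a function which is well posed on every non-empty closed convex set if and only if $X$ is reflexive.*

iii) *$U(X)$ contains a convex function if and only if $X$ is superreflexive.*

*In each case the function can be chosen to be bounded on bounded sets and to have bounded sublevel sets.*

PROOF. Necessity follows from Proposition 7.1, combined with Proposition 3.2 in the case of iii). For sufficiency we may pass to an equivalent norm. In iii), a uniformly convex norm is itself a function of the required kind.

i) Take $g$ and $\{w_t\}$ as in Section 6, and define

$$f(x)=\min\{d\in\mathbb R\mid g(x)+w_{-d}(x)\le0\}.$$

By Proposition 6.1 i) and ii), the minimum exists, $|f-2g|\le1$, and

$$F_d=\{x\mid g(x)+w_{-d}(x)\le0\}. \tag{7.1}$$

In particular, $f$ is lower semicontinuous and has the stated boundedness properties. If $f(x)<d$, strict monotonicity gives $g(x)+w_{-d}(x)<0$. This inequality persists near $x$, so $f\le d$ near $x$. Hence $f$ is continuous.

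Given $d$ and $\varepsilon$, choose $\delta>0$ with $w_{-d}\prec_\varepsilon w_{-d+\delta}$. Then $g+w_{-d}\prec_\varepsilon g+w_{-(d-\delta)}$. By (7.1), the midpoint of two points of $F_d$ at distance at least $\varepsilon$ lies in $F_{d-\delta}$. Thus $f\in U(X)$.

ii) Let $X$ be reflexive, let $f$ be the function just constructed, and let $H$ be a non-empty closed convex set. The sets $F_d$ are weakly compact. Hence $f$ has a unique minimal point $\bar x$ on $H$, and every minimizing sequence $\{x_n\}$ converges weakly to $\bar x$. Put $m=f(\bar x)$.

We have $g(\bar x)+w_{-m}(\bar x)=0$. Otherwise $\bar x$ would be an interior point of $F_m$, hence the midpoint of two distinct points of $F_m$, and this would give $f(\bar x)<m$.

Fix $d>m$. For large $n$ we have $g(x_n)\le-w_{-d}(x_n)$. Since $w_{-d}$ is weakly lower semicontinuous,

$$\limsup_n g(x_n)\le-w_{-d}(\bar x).$$

Let $d$ decrease to $m$. By Proposition 6.1 ii), the right side tends to $-w_{-m}(\bar x)=g(\bar x)$. Weak convergence also gives $\liminf_n g((x_n+\bar x)/2)\ge g(\bar x)$. Therefore the non-negative quantity $g(x_n)+g(\bar x)-2g((x_n+\bar x)/2)$ tends to $0$, and $x_n\to\bar x$ by (6.1). Q. E. D.

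REMARK. By Propositions 3.2 and 7.1 iii), the hypotheses of Theorem 4.1 of [13] force the space to be superreflexive. Our Theorem 4.1 applies to real-valued continuous functions on $\ell_1$, for example. For every $f\in U(\ell_1)$, the finite infima over closed convex sets which are not attained form a countable set by Theorem 4.1, and this set meets every open subinterval of $I_f$ by Proposition 7.1 ii). Separability is used only in Section 6; we have not characterized the non-separable spaces for which $U(X)$ is non-empty.
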